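# Beating the Optimal Bandwidth: Sharp Limits for the Kernel Estimator of a Distribution Function

Claude

*Autonomous unpublished manuscript*

## Summary

The kernel estimator with the optimal fixed bandwidth improves on the mean integrated squared error of the empirical distribution function by a term of order $n^{-4/3}$. We determine how much more a data-driven bandwidth can gain. The kernel is a symmetric density with finite third moment, and the unknown density $f$ has a finite mean and a square integrable derivative.

Let $\rho_n$ be non-increasing, with $n^{-1/6}\le\rho_n\le1$. A further gain of order $\rho_n^2/n$ is attainable for all large $n$, at every $f$ with $\int f^2$ outside a Lebesgue null set, if and only if $\sum\rho_n/n<\infty$. For selectors that are consistent almost surely and in mean square, the same series decides whether $\rho_nn^{-7/6}$ is attainable. For a gain $n^{-1-\gamma}$, $0<\gamma\le1/3$, the least Hausdorff dimension of the exceptional values of $\int f^2$ is $1-\gamma$. We also construct a strongly consistent selector that, outside such a null set, is eventually worse than no smoothing. The gains are pointwise in $f$ and cannot be made uniform.

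## 1. Introduction

Let $X_1,\dots,X_n$ be independent, with distribution function $F$, density $f$ and characteristic function $\varphi$. We consider the estimator

$$\hat F_h(x)=\frac1n\sum_{i=1}^nW\Big(\frac{x-X_i}{h}\Big),\tag{1}$$

where $\hat F_0$ means the empirical distribution function. The distribution function $W$ has a symmetric density $w$ with $\int|t|^3w(t)\,dt<\infty$. We write $k_2=\int t^2w(t)\,dt$ and $C_3=\int W(1-W)$. The density $f$ belongs to the class $\mathcal F$ of absolutely continuous densities on the line with finite mean and $H=\int(f')^2<\infty$. Such densities are bounded.

The usual aim of bandwidth selection is to approach the fixed bandwidth $h_{opt}$ that minimizes the asymptotic mean integrated squared error (MISE). Atuncar, Bessegato & Duczmal (2003) adapted the method of Chiu (1991) for this purpose, and their main conclusion is the strong consistency of their selector. Bowman, Hall & Prvan (1998) proved second-order optimality of cross-validation, and Tenreiro (2006) analysed multistage plug-in rules. In these works the benchmark is the $n^{-4/3}$ gain of $h_{opt}$. The larger gains that we know of use other kernels and further smoothness of $f$ (Golubev & Levit, 1996; Chacón, Monfort & Tenreiro, 2014).

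We keep the kernel and ask what the best selector can do. At almost every density, in the sense of the Summary, a gain of $n^{-1}(\log n)^{-2-\epsilon}$ is possible and a gain of $n^{-1}(\log n)^{-2}$ is not.

Our starting point is that the realized effect of smoothing fluctuates by more than its mean. For this see Shirahata & Chu (1992), and for the realized error with data-driven bandwidths see Bowman et al (1998) and Tenreiro (2003). In density estimation, Hall & Johnstone (1992) used an estimated quadratic functional to follow the realized error, with a much smaller effect.

Our construction is a form of superefficiency. Le Cam (1953) showed that first-order superefficiency in regular parametric models is confined to a null set. Brown, Low & Zhao (1997) showed that it can hold everywhere in problems with nonparametric rates. Here the rate is parametric and the improvement falls just short of first order.

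The use of refining grids outside a null set recalls Cover (1973). The lower bounds combine a differential inequality in the manner of Hodges & Lehmann (1951) with the methods behind the Khintchine and Jarník theorems (Harman, 1998; Koivusalo & Rams, 2021). We know of no earlier series test or dimension formula for bandwidth selection.

Section 2 defines the selectors, Section 3 states the results and Section 4 applies them to the plug-in method. The proofs are in the Appendix.

## 2. Bandwidth Selection

A *selector* $\hat h$ is a sequence of statistics with values in $[0,\infty)$. With $ISE(h)=\int(\hat F_h-F)^2dx$, its risk and its advantage over the best fixed bandwidth are

$$R_n(\hat h,f)=E_f\,ISE(\hat h),\qquad \Delta_n(\hat h,f)=\inf_{h\ge0}R_n(h,f)-R_n(\hat h,f).$$

For fixed $h$, the risk is the MISE. The classical expansion (Jones, 1990) gives

$$h_{opt}=\Big(\frac{C_3}{k_2^2Hn}\Big)^{1/3},\qquad R_n(0,f)-\inf_hR_n(h,f)\sim\frac{3C_3h_{opt}}{4n}.\tag{2}$$

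We call a selector *consistent* if, for every $f\in\mathcal F$, $\hat h/h_{opt}\to1$ almost surely and in mean square.

Let $\hat\varphi$ be the empirical characteristic function. The selector of Atuncar et al (2003) replaces $H$ in (2) by

$$\hat H=\frac1\pi\int_0^\Lambda\lambda^2\Big(|\hat\varphi(\lambda)|^2-\frac1n\Big)d\lambda,\qquad\Lambda=\min\{\lambda>0:|\hat\varphi(\lambda)|^2\le c_0/n\},\quad c_0>1.\tag{3}$$

To see what (2) leaves out, define

$$\theta=\theta(f)=\int f^2,\qquad Z_n=\frac1n\sum_{i=1}^nf(X_i)-\theta,\qquad\sigma^2=\operatorname{Var}f(X_1).$$

Continuity of $f$ implies $\sigma^2>0$. Lemma A.1 makes precise the approximation

$$ISE(h)-ISE(0)\approx-\frac{C_3h}{n}+\frac{k_2^2Hh^4}{4}-k_2h^2Z_n.\tag{4}$$

At $h_{opt}$ the last term has mean zero, but its order is $n^{-7/6}$. Although $Z_n$ cannot be observed, it is nearly half the error of

$$\hat\theta=\frac1\pi\int_0^{n^{1/3}}|\hat\varphi(\lambda)|^2d\lambda$$

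as an estimator of $\theta$. So a bandwidth that rises steeply with $\hat\theta$ profits from the last term.

To keep the bandwidth small we use a sawtooth. For $r>0$, let $S_r:\mathbb R\to[0,1]$ have period $1/r$ and satisfy

$$S_r(x)=\frac13\Big(rx+\frac{x}{1+x}+\frac1{1+1/r-x}\Big),\qquad0\le x<1/r.$$

The last two terms confine the harm done by each jump to a bounded neighbourhood of it.

Given an initial selector $\hat h_0\le1/2$ and numbers $\alpha_n\in(0,1]$, $r_j>0$ and $\omega_n\in\mathbb R$, we define

$$\tilde h^2=\hat h_0^2+\frac{\alpha_n}{\sqrt n}\,S_{r_j}(2^j\hat\theta+\omega_n),\qquad4^j\le n<4^{j+1}.\tag{5}$$

The *mirror* of $\tilde h$ is obtained by using $1-S_{r_j}$ in place of $S_{r_j}$.

## 3. Attainable Gains and Lower Bounds

Throughout, $\rho_n$ is non-increasing and $n^{-1/6}\le\rho_n\le1$. Finitely many terms may be ignored.

**Proposition 3.1 (Convergent series).** *Suppose that $\sum\rho_n/n<\infty$. There are a Lebesgue null set $\mathcal N$ and selectors $\hat h_1,\hat h_2,\hat h_3$, the last two consistent, such that for every $f\in\mathcal F$ with $\theta(f)\notin\mathcal N$,*

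$$\frac{\Delta_n(\hat h_1,f)}{\rho_n^2/n}\to\infty,\qquad\frac{\Delta_n(\hat h_2,f)}{\rho_nn^{-7/6}}\to\infty,\qquad\frac{R_n(\hat h_3,f)-R_n(0,f)}{\rho_nn^{-7/6}}\to\infty.\tag{6}$$

In particular, (6) holds for almost every member of any scale family in $\mathcal F$. It also holds for almost every mixture of two distinct members of $\mathcal F$, because $\theta$ is a nonconstant quadratic function of the mixing weight.

The lower bounds hold along an explicit curve through any given $f\in\mathcal F$:

$$f_u=\frac{f}{N(u)(1-uf)},\qquad N(u)=\int\frac f{1-uf},\qquad u<\frac1{\max f}.\tag{7}$$

The curve stays in $\mathcal F$. We shall see that $u\mapsto\theta(f_u)$ is smooth with positive derivative, so it preserves null sets and Hausdorff dimension.

**Proposition 3.2 (Divergent series).** *Suppose that $\sum\rho_n/n=\infty$. For every selector, every $f\in\mathcal F$ and almost every $u$,*

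$$\liminf_n\frac{\Delta_n(\hat h,f_u)}{\rho_n^2/n}\le0.$$

*Moreover, for almost every $u$ at which $E_{f_u}\hat h^2=O(n^{-2/3})$,*

$$\liminf_n\frac{\Delta_n(\hat h,f_u)}{\rho_nn^{-7/6}}\le0.$$

The second statement covers all consistent selectors. For these, the gain $n^{-7/6}(\log n)^{-1-\epsilon}$ is therefore attainable almost everywhere, while $n^{-7/6}(\log n)^{-1}$ is not.

**Proposition 3.3 (Size of the exceptional set).** *For $0<\gamma\le1/3$, let*

$$\mathcal E_\gamma(\hat h)=\{\theta(f):f\in\mathcal F,\ \liminf_n n^{1+\gamma}\Delta_n(\hat h,f)\le0\}.$$

*The minimum over all selectors of the Hausdorff dimension of $\mathcal E_\gamma(\hat h)$ is $1-\gamma$. For $\gamma=1/3$, a consistent selector attains it.*

Thus any attempt to multiply the gain (2) by a factor larger than one fails on a set of dimension at least $2/3$.

We can also trade exceptional densities for exceptional sample sizes.

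**Proposition 3.4 (Every density, most sample sizes).** *If $\rho_n\to0$, there are selectors $\hat h_1,\hat h_2,\hat h_3$, the last two consistent, such that for every $f\in\mathcal F$ the limits (6) hold along a set of integers of natural density one, depending on $f$.*

*Conversely, fix a selector and $f\in\mathcal F$. For almost every $u$, there is no $\epsilon>0$ such that $\Delta_n(\hat h,f_u)\ge\epsilon/n$ on a set of integers of density one.*

None of these gains is uniform. The Appendix also shows that, for every selector and every compact interval $U$ of positive length in the range (7),

$$\limsup_n\ n^{4/3}\inf_{u\in U}\Delta_n(\hat h,f_u)\le0.\tag{8}$$

In this local minimax sense $h_{opt}$ cannot be beaten at order $n^{-4/3}$.

## 4. Application

Let $\hat h_A$ be the selector defined by (2) and (3), truncated at $1/2$.

**Corollary 4.1.** *Let $\rho_n$ and $\mathcal N$ be as in Proposition 3.1. There are selectors $\hat h_+$ and $\hat h_-$, and constants $e_n\to0$, with $0\le\hat h_\pm^2-\hat h_A^2\le e_nn^{-2/3}$, such that for every $f\in\mathcal F$ with $\theta(f)\notin\mathcal N$,*

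$$\frac{R_n(\hat h_A,f)-R_n(\hat h_\pm,f)}{\rho_nn^{-7/6}}\to\pm\infty.$$

Both modifications are strongly consistent wherever $\hat h_A$ is. Yet they change its risk by more than the whole benefit (2) of smoothing.

Atuncar et al (2003) simulated the standard normal and gamma$(2,1)$ laws. We can arrange that neither is exceptional. Taking $\omega_n=2^j\omega$ in (5) replaces $\mathcal N$ by $\mathcal N-\omega$, and for almost every $\omega$ this set misses any prescribed countable set.

With the Gaussian kernel and $h=h_{opt}$, the standard deviation of the last term of (4) is about $0.42\,n^{1/6}$ times the gain (2) for the normal law, and about $0.33\,n^{1/6}$ times for the gamma law. These ratios grow slowly, and we make no claim that (5) is useful at moderate sample sizes.

## Appendix

We write $P$ and $P_n$ for the true and empirical laws, and $|A|$ for Lebesgue measure. Positive constants $c,C$ may depend on $f$ and $w$. The letter $U$ denotes a compact interval of positive length in the range (7).

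### The risk of an arbitrary selector

**Lemma A.1.** *Let $f\in\mathcal F$. Then (2) holds, and every selector $\hat h\le1$ satisfies*

$$\big|R_n(\hat h,f)-R_n(0,f)+k_2E(\hat h^2Z_n)\big|\le C(E\hat h^4+n^{-4/3}).\tag{9}$$

*For each $\epsilon>0$ there are $\eta>0$ and $n_0$ such that, for $n\ge n_0$ and every selector,*

$$\Delta_n(\hat h,f)\le k_2E(TZ_n)-\eta ET^2+\epsilon n^{-4/3},\qquad T=\hat h^2\,1\{\hat h\le1\}.\tag{10}$$

*The same $\eta$ and $n_0$ serve for all $f_u$, $u\in U$.*

*Proof.* The densities $f_u$, $u\in U$, are bounded by a multiple of $f$. Their derivatives $f'/\{N(u)(1-uf)^2\}$ form a compact subset of $L^2$. This makes all the estimates below uniform in $u$.

*Decomposition.* Let $\xi,\xi'$ be independent with density $w$, and put

$$a_h(x)=E(h|\xi|-|x|)_+,\qquad b_h(x)=\tfrac12E(h|\xi-\xi'|-|x|)_+.$$

Both functions have integral $k_2h^2$, and $b_h(0)=C_3h$.

For independent $X,X'\sim F$ and $Y,Y'\sim G$ with finite means,

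$$\int(F-G)^2=E|X-Y|-\tfrac12E|X-X'|-\tfrac12E|Y-Y'|.$$

By symmetry, $a_h(x)=E|x+h\xi|-|x|$ and $2b_h(x)=E|x+h(\xi-\xi')|-|x|$. Hence

$$\ell(h):=ISE(h)-ISE(0)=\iint a_h(x-y)\,dP_n\,dP-\iint b_h(x-y)\,dP_n\,dP_n.\tag{11}$$

The Hoeffding decomposition gives

$$\ell(h)=M(h)-k_2h^2Z_n+L(h)-(1-1/n)V(h).\tag{12}$$

Here $M(h)=E\ell(h)$, $V(h)$ is the degenerate part of the U-statistic with kernel $b_h(x-y)$, and

$$L(h)=(P_n-P)g_h,\qquad g_h=(a_h-2b_h)*f+k_2h^2f+\tfrac2n\,b_h*f.$$

*The mean.* We have $M(h)=B(h)-C_3h/n+n^{-1}\int f\,(b_h*f)$. The last term lies in $[0,k_2\theta h^2/n]$, and

$$B(h)=\iint(a_h-b_h)(x-y)\,dP\,dP=\frac1{2\pi}\int\frac{\{1-\varphi_w(h\lambda)\}^2}{\lambda^2}|\varphi(\lambda)|^2d\lambda$$

is the integrated squared bias, $\varphi_w$ being the characteristic function of $w$.

Now $0\le1-\varphi_w(t)\le k_2t^2/2$, with asymptotic equality on the right as $t\to0$. Also $|\varphi|\ge1/2$ near zero. It follows that

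$$ch^4\le B(h)\le Ch^4\quad(h\le1),\qquad B(h)\ge ch\quad(h\ge1),\qquad\lim_{h\to0}\frac{B(h)}{h^4}=\frac{k_2^2H}4.$$

Thus $M>0$ on $[1,\infty)$ for large $n$. For all small $\eta\ge0$,

$$n^{4/3}\min_{h\le1}\{M(h)-2\eta h^4\}\to\min_{x\ge0}\{-C_3x+(k_2^2H/4-2\eta)x^4\}.\tag{13}$$

The case $\eta=0$ is (2). We also have $|M(h)|\le C(h^4+n^{-4/3})$ for $h\le1$.

*The remainders.* Let $D=h\,\partial/\partial h$. Then $Da_h(x)=hE[|\xi|1\{h|\xi|>|x|\}]$, and there is a similar formula for $Db_h$. Each of $a_h,b_h,Da_h,Db_h$ is nonnegative, with supremum $O(h)$, integral $O(h^2)$ and first absolute moment $O(h^3)$.

Since $\|f(\cdot-x)-f\|_2\le|x|\sqrt H$, for $i=0,1$ and $h\le2$ we get

$$\|D^ig_h\|_2\le C(h^3+h^2/n),\qquad\|D^ig_h\|_\infty\le Ch^2.$$

Put $h=xn^{-1/3}$. The variance formula for a degenerate U-statistic and the fourth moment formula for a mean give

$$\|D^iV(h)\|_2\le Ch^{3/2}/n=Cn^{-3/2}x^{3/2},$$

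$$\|D^iL(h)\|_4\le C(h^3n^{-1/2}+h^2/n)\le Cn^{-3/2}(x^{3/2}+x^3).$$

Let $V_k$ and $L_k$ be the suprema of $|V|$ and $|L|$ over $2^k\le x\le2^{k+1}$. They obey the same bounds with $x=2^k$, because for any $C^1$ function $Q$,

$$\sup_{[h,2h]}|Q|\le|Q(h)|+\int_h^{2h}|DQ(t)|\,\frac{dt}t.$$

In particular $\sum_{k<0}E(V_k+L_k)=O(n^{-3/2})$.

Fix $\eta>0$. For $k\ge0$, let $t_k=\eta2^{4k}n^{-4/3}/2$. Then

$$E(V_k-t_k)_+\le\frac{EV_k^2}{t_k}\le C_\eta n^{-5/3}2^{-k},\qquad E(L_k-t_k)_+\le\frac{EL_k^4}{t_k^3}\le C_\eta n^{-2}.$$

Only $O(\log n)$ of these blocks meet $h\le1$. Therefore

$$E\sup_{h\le1}\big(|L(h)|+|V(h)|-\eta h^4\big)_+\le C_\eta n^{-3/2}.\tag{14}$$

Now (9) follows from (12) and (14). For selectors bounded by 1, (10) follows from (12)–(14), since the limit in (13) is continuous in $\eta$.

*Large bandwidths.* The functions $a_h,b_h$ have total variation $O(h)$. By (11),

$$|\ell(h)-B(h)|\le Ch\|\hat F_0-F\|_\infty.$$

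So $\ell(h)\ge0$ for all $h\ge1$, except on an event of the form $\{\|\hat F_0-F\|_\infty>c\}$. By the Dvoretzky–Kiefer–Wolfowitz inequality this event has exponentially small probability, even conditionally on any one observation.

On that event we use $\ell(h)\ge-ISE(0)\ge-P_n|x|-P|x|$. It follows that replacing $\hat h$ by $\hat h1\{\hat h\le1\}$ raises the risk by at most $Ce^{-cn}$. This proves (10) in general. ∎

### The sawtooth

**Lemma A.2.** *Let $f\in\mathcal F$ and $E\hat h_0^4=O(n^{-4/3})$. Let $d_n$ be the distance from $2^j\theta+\omega_n$ to $r_j^{-1}\mathbb Z$. There is $d_*=d_*(f)$ such that, for all large $n$ with $d_n\ge d_*$,*

$$n\{R_n(\hat h_0,f)-R_n(\tilde h,f)\}\ge c\,\alpha_nr_j-C(\alpha_n^2+n^{-1/3}).\tag{15}$$

*For the mirror of $\tilde h$, the same holds with the sign of the left side reversed.*

*Proof.* Let $f^\circ$ be the part of $f$ with frequencies $|\lambda|\le n^{1/3}$. Expanding the square gives

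$$\hat\theta-\theta-2Z_n=-\|f-f^\circ\|_2^2-2(P_n-P)(f-f^\circ)+\frac1\pi\int_0^{n^{1/3}}|\hat\varphi-\varphi|^2.$$

As $H<\infty$, we have $\|f-f^\circ\|_2^2=O(n^{-2/3})$ and $\|f-f^\circ\|_\infty=O(n^{-1/6})$. By Hoeffding's and Minkowski's inequalities, the right side is $O(n^{-2/3})$ in every $L^p$, $p<\infty$.

Put $Y=2^j(\hat\theta-\theta)$ and $\zeta=2^{j+1}Z_n$. Each of their moments is bounded in $n$, and

$$E\zeta=0,\qquad E\zeta^2\ge\sigma^2,\qquad\|Y-\zeta\|_2=O(n^{-1/6}).$$

Write $S=S_{r_j}$, $x_0=2^j\theta+\omega_n$, $d=d_n$ and $v=r_j+d^{-2}$, and suppose $d\ge2$. On $[x_0-d/2,x_0+d/2]$ the function $S$ is smooth and $v/12\le S'\le3v$. Hence

$$\begin{aligned}E[S(x_0+Y)\zeta]&=E[\{S(x_0+Y)-S(x_0)\}\zeta]\\&\ge\frac v{12}E[Y^2;|Y|\le d/2]-3v\|Y\|_2\|Y-\zeta\|_2-E[|\zeta|;|Y|>d/2]\\&\ge v\,(\sigma^2/12-Cn^{-1/6}-C/d).\end{aligned}$$

The last step uses $E[|\zeta|;|Y|>d/2]\le Cd^{-3}\le Cv/d$.

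For large $d$ and $n$ we conclude that $E[(\tilde h^2-\hat h_0^2)Z_n]\ge c\alpha_nr_j/n$. For the mirror, this expectation changes sign. Finally, apply (9) to $\hat h_0$ and to the modified selector, whose fourth moment is at most $C(n^{-4/3}+\alpha_n^2/n)$. ∎

### Proof of the attainability statements

*The initial selector.* Let $\check\varphi$ be the empirical characteristic function of the first $n'=\lceil n^{2/3}\rceil$ observations, and put

$$\check H=\frac1\pi\int_0^{(n')^{1/7}}\lambda^2|\check\varphi(\lambda)|^2d\lambda.$$

Replacing $\check\varphi$ by $\varphi$ changes this by $O((n')^{-1/14})$ in every $L^p$, $p<\infty$. So for each $\epsilon>0$, $P(|\check H-H|>\epsilon)$ decreases faster than any power of $n$.

Let $\hat h_0$ be the bandwidth (2) computed from $\check H$ and truncated at $1/2$. Then $\hat h_0/h_{opt}\to1$ almost surely and in every $L^p$, $p<\infty$. Since $\hat h_0$ uses only $n'$ observations,

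$$|E(\hat h_0^2Z_n)|\le\|\hat h_0^2\|_2\,\sigma\sqrt{n'}/n=O(n^{-4/3}).$$

By (9) and (2), the numbers $R_n(\hat h_0,f)$, $R_n(0,f)$ and $\inf_hR_n(h,f)$ differ by $O(n^{-4/3})$.

*The three selectors.* Take $1\le q_j\to\infty$, to be specified below, and use (5) with

$$r_j=q_j^2\rho_{4^j},\qquad\alpha_n=s_n/q_j.$$

The choice $s_n=\rho_n$ defines $\hat h_1$. The choice $s_n=n^{-1/6}$ defines $\hat h_2$, and $\hat h_3$ is its mirror. The last two are consistent, because their squares differ from $\hat h_0^2$ by at most $n^{-2/3}/q_j$.

In both cases the right side of (15) is at least $(cq_j-2C)s_n\rho_n$, and $s_n\rho_n\ge n^{-1/3}$. So (6) holds along the integers with $d_n\ge d_*$.

*Proposition 3.1.* Take $\omega_n=0$. By monotonicity $\sum\rho_{4^j}<\infty$, so we can choose $q_j$ with $\sum r_j<\infty$. Let

$$\mathcal N=\{t\in\mathbb R:\operatorname{dist}(2^jt,r_j^{-1}\mathbb Z)\not\to\infty\}.$$

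Fix $d$ and a bounded interval. The points of this interval where the distance is at most $d$ are covered by $O(2^jr_j)$ intervals of length $2d\,2^{-j}$. The Borel–Cantelli lemma gives $|\mathcal N|=0$.

*Proposition 3.3, upper bound.* Take $\rho_n=n^{-\gamma/2}$ and $q_j=j+1$. The covering now has $O(j^22^{j(1-\gamma)})$ intervals, so $\dim\mathcal N\le1-\gamma$. We have $\mathcal E_\gamma(\hat h_1)\subset\mathcal N$, and $\hat h_1=\hat h_2$ when $\gamma=1/3$.

*Proposition 3.4, first part.* Choose $q_j$ with $r_j\to0$, and take $\omega_n=n/(4^jr_j)$. As $n$ runs through $[4^j,4^{j+1})$, the phase crosses three periods in equal steps. The proportion of these $n$ with $d_n<d_*$ is $O(r_j+4^{-j})$, which tends to zero.

*Corollary 4.1.* Choose $A$ with $P(|X_1|>A)<1/20$. Outside an event of exponentially small probability, at least nine tenths of the sample lies in $[-A,A]$. Then $\operatorname{Re}\hat\varphi\ge1/2$ on $[0,1/(2A)]$, so $\Lambda\ge1/(2A)$ for large $n$. The integrand in (3) is nonnegative up to $\Lambda$, whence $\hat H\ge c$.

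Thus $E\hat h_A^4=O(n^{-4/3})$. Apply Lemma A.2 with $\hat h_0=\hat h_A$ and the parameters of $\hat h_2$ in Proposition 3.1. ∎

### A lemma on real functions

The lower bounds rest on the following fact. A bounded function that rises quickly most of the time must also fall, and a lower bound on the curvature prevents the falls from being too brief.

**Lemma A.3.** *Fix $c,\kappa>0$. For each $n$, let $m_n\in C^2(U)$ be either identically zero, or positive with $(\log m_n)''\ge-\kappa n$. Put*

$$A_n=\{u\in U:(\arctan m_n)'(u)<c\rho_n\sqrt n\}.$$

*(i) There is $K$ such that every subinterval of $U$ of length $K/(\rho_n\sqrt n)$ meets $A_n$ in measure at least $n^{-1/2}$.*

*(ii) If $\sum\rho_n/n=\infty$, then $\limsup A_n$ has full measure in $U$.*

*(iii) If $\rho_n=n^{-\gamma/2}$ with $0<\gamma\le1/3$, then $\dim(\limsup A_n)\ge1-\gamma$.*

*Proof of (i).* Write $\delta=n^{-1/2}$, $p=K\delta/\rho_n$ and $\Phi=\arctan m_n$, with $K\ge2$. Let $J\subset U$ be an interval of length $p$. We construct a function $g$, vanishing outside $A_n\cap J$, such that

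$$0\le g\le1,\qquad\int g=\delta,\qquad\{g>t\}\text{ is a union of at most }2t^{-2}\text{ intervals for }t\ge\rho_n.\tag{16}$$

The first two properties imply (i), and the third is needed for (ii).

If $|A_n\cap J|\ge p/2$, take $g$ constant on $A_n\cap J$. Its value is at most $2\rho_n/K\le\rho_n$, so (16) holds.

Otherwise $\int_J(\Phi')_+\ge cK/2$. As $0\le\Phi\le\pi/2$, we get $\int_J(\Phi')_-\ge(cK-\pi)/2$.

Consider the components of $\{m_n'<0\}$ in the interior of $J$. Discard the one, if any, that begins at the left end of $J$. Each of the others begins at a zero of $m_n'$. If its length is $l\delta$, the curvature bound shows that $\log m_n$ falls by at most $\kappa l^2/2$ across it. Since $d\Phi/d\log m_n\le1/2$, the fall of $\Phi$ is at most $\min(\kappa l^2/4,\pi/2)$. Summing over these components gives

$$\max(\kappa/4,\pi/2)\sum_i\min(l_i,1)^2\ge cK/2-\pi.$$

Fix $K$, depending only on $c$ and $\kappa$, so large that the sum must exceed 1. Shorten the components to length at most $\delta$. We can then select finitely many disjoint intervals $I_i\subset A_n\cap J$, of lengths $l_i\delta$, with $l_i\le1$ and $1\le\sum l_i^2\le2$. The function $g=\sum l_i1_{I_i}/\sum l_i^2$ satisfies (16).

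*Proof of (ii).* Use only $n=4^j$, and write $\delta_j,p_j$ for the corresponding $\delta,p$. Then $p_j\to0$. The numbers $\mu_j=\delta_j/p_j=\rho_{4^j}/K$ are non-increasing and have infinite sum.

Fix an interval $I_0\subset U$. Place in it $\lfloor|I_0|/p_j\rfloor$ adjacent intervals of length $p_j$, and let $g_j$ be the sum of their functions (16). For large $j$ and every interval $I$,

$$\tfrac12\mu_j|I_0|\le\int g_j\le\mu_j|I_0|,\qquad\int_Ig_j\le\mu_j|I|+2\delta_j.$$

Let $k=j+i$ with $i\ge0$, and put $t_0=\max(K\mu_j,2^{-i/2})$. For $t\ge t_0$, the set $\{g_j>t\}$ consists of at most $2t^{-2}|I_0|/p_j$ intervals. Therefore

$$\begin{aligned}\int g_jg_k&\le t_0\int g_k+\int_{t_0}^1\Big(\mu_k\,|\{g_j>t\}|+\frac{4\delta_k|I_0|}{p_jt^2}\Big)dt\\&\le|I_0|\big\{(K+1)\mu_j\mu_k+5\cdot2^{-i/2}\mu_j\big\}.\end{aligned}$$

Let $s=\sum_{j_0\le j\le j_1}\mu_j$, with $j_0$ large. The Cauchy–Schwarz inequality, applied to $\sum_{j_0\le j\le j_1}g_j$, gives

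$$\Big|I_0\cap\bigcup_{j\ge j_0}A_{4^j}\Big|\ge\frac{s^2|I_0|/4}{2(K+1)s^2+Cs}.$$

Let $j_1\to\infty$ and then $j_0\to\infty$. We find that $\limsup A_n$ fills at least the fraction $1/(8K+8)$ of every interval in $U$. By the Lebesgue density theorem it has full measure.

*Proof of (iii).* Here $p=K\delta^{1-\gamma}$. Fix $0<d<1-\gamma$. We construct probability measures $\nu_i$, each carried by finitely many disjoint closed intervals and uniform on each of them. Let $\nu_0$ be uniform on $U$.

Suppose $\nu_{i-1}$ has density at most $b$. Take $n_i>n_{i-1}$ large, with corresponding values $\delta_i,p_i$. Cut the intervals of $\nu_{i-1}$ into cells with lengths in $[p_i,2p_i]$.

The set $A_{n_i}$ is open in $U$. By (i), its intersection with the interior of each cell contains a finite union of closed intervals of total length $\delta_i/2$. Spread the mass of the cell uniformly over this union. This defines $\nu_i$.

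For an interval $I$ with $|I|\le5p_i$,

$$\nu_i(I)\le9bp_i\min(1,|I|/\delta_i)\le9bK\delta_i^{1-\gamma-d}|I|^d\le|I|^d,$$

provided $n_i$ was chosen large enough.

The weak limit $\nu$ of these measures is carried by $\bigcap_iA_{n_i}$. After stage $i$, mass moves only within cells of length at most $2p_{i+1}$. So if $p_{i+1}\le|I|<p_i$, then

$$\nu(I)\le\nu_i(5I)\le5^d|I|^d,$$

where $5I$ is the concentric interval five times as long. Every sufficiently fine cover of $\limsup A_n$ by intervals thus has $\sum|I|^d\ge5^{-d}$. Hence the dimension is at least $d$. ∎

### Proof of the lower bounds

Differentiating (7) on $\{f>0\}$ gives, for $u\in U$ and some $\kappa>0$,

$$\partial_u\log f_u=N(u)\{f_u-\theta(f_u)\},\qquad\partial_u^2\log f_u\ge-(\log N)''(u)\ge-\kappa.$$

Thus the score of the sample is exactly $nN(u)Z_n$, with $Z_n$ computed at $f_u$. Also $\partial_u\theta(f_u)=2N(u)\sigma^2(f_u)>0$, as stated in Section 3.

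Fix a selector, take $T$ as in (10), and put $m(u)=\sqrt n\,E_{f_u}T$. Since $T$ is bounded, $m$ is smooth and

$$m'(u)=n^{3/2}N(u)\,E_{f_u}(TZ_n).$$

The function $e^{\kappa nu^2/2}\prod_if_u(x_i)$ is log-convex in $u$. By Hölder's inequality, so is its integral against $T\ge0$. Hence $m$ is either identically zero, or positive with $(\log m)''\ge-\kappa n$. The same is true of any positive multiple of $m$.

Fix $\epsilon>0$. By (10) and Jensen's inequality, for large $n$ and all $u\in U$,

$$n\Delta_n(\hat h,f_u)\le\frac{k_2\,m'(u)}{N(u)\sqrt n}-\eta\,m(u)^2+\epsilon n^{-1/3}.\tag{17}$$

Suppose that $n\Delta_n(\hat h,f_u)\ge2\epsilon\rho_n^2$. As $\rho_n^2\ge n^{-1/3}$, (17) gives $m'\ge c\sqrt n(\rho_n^2+m^2)$ at $u$, with $c$ independent of $n$ and $u$. Equivalently,

$$\{\arctan(m/\rho_n)\}'(u)\ge c\rho_n\sqrt n.$$

Taking $m_n=m/\rho_n$ in Lemma A.3, we have shown that for large $n$,

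$$u\in A_n\quad\Longrightarrow\quad n\Delta_n(\hat h,f_u)<2\epsilon\rho_n^2.\tag{18}$$

*Proposition 3.2.* The first statement follows from (18) and part (ii), on taking countably many $\epsilon$ and $U$.

For the second, fix an integer $b$. Suppose that $m(u)\le bn^{-1/6}$ and $n\Delta_n(\hat h,f_u)\ge2\epsilon\rho_nn^{-1/6}$. Then (17) gives

$$\{\arctan(n^{1/6}m)\}'(u)\ge\frac{c\rho_n\sqrt n}{1+b^2}.$$

By part (ii), for almost every $u$ this inequality fails infinitely often. If $E_{f_u}\hat h^2=O(n^{-2/3})$, then $m(u)\le bn^{-1/6}$ for some $b$ and all large $n$. Taking countably many $b$, $\epsilon$ and $U$ completes the proof.

*Proposition 3.3, lower bound.* For $\epsilon=1/i$, let $A_n^{(i)}$ be the sets in (18), and let $K_i$ be their constant from part (i). Run the construction in part (iii), using $A_n^{(i)}$ and $K_i$ at stage $i$. This is allowed because $n_i$ is chosen after $K_i$ and may be arbitrarily large.

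For each $d<1-\gamma$ we obtain a set of dimension at least $d$ on which

$$n_i^{1+\gamma}\Delta_{n_i}(\hat h,f_u)<2/i\qquad\text{for all }i.$$

Its image under $u\mapsto\theta(f_u)$ has the same dimension and lies in $\mathcal E_\gamma(\hat h)$.

*Proposition 3.4, second part.* Take $\rho_n=1$. By part (i), $\liminf|A_n\cap A|\ge|A|/K$ for every interval $A\subset U$. By approximation with finite unions of intervals, this holds for every measurable $A\subset U$.

Let $A$ be the set of $u$ for which $\{n:u\in A_n\}$ has density zero. By dominated convergence the Cesàro means of $|A_n\cap A|$ tend to zero, so $|A|=0$. Now use (18) with countably many $\epsilon$ and $U$.

*Inequality (8).* Take $\rho_n=n^{-1/6}$. By part (i), $A_n$ is non-empty for large $n$, and (18) applies with $\epsilon$ arbitrarily small. ∎
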